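\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\ta}{\theta_{\alpha}}
\newcommand{\vta}{\vartheta_{\alpha}}
\newcommand{\vh}{\widehat{\vartheta}}
\newcommand{\vt}{\widetilde{\vartheta}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\as}{\qquad\text{a.s.}}

\begin{document}

\title[Limit theorems for recursive superquantile estimators]
{A short proof of the limit theorems for recursive superquantile estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the limit theorems of Bercu, Costa and Gadat for two
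recursive estimators of a superquantile. Up to a negligible error, both
estimators equal the same weighted average of independent and identically
distributed variables. The quadratic strong law, the law of the iterated
logarithm and the joint asymptotic normality follow for fast and slow steps at
once, largely from one elementary lemma on linear recursions. The first and the
third need only a finite variance. For slow steps, the upper half of the law of
the iterated logarithm is false without a further tail condition, and we
identify the exact one.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Quantiles and superquantiles, called value at risk and conditional value at risk
in finance, describe the upper tail of a distribution. Both can be estimated
from a stream of data without storing it. Throughout, $X$ is an integrable
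random variable with density $f$, its distribution function $F$ is strictly
increasing, and $0<\alpha<1$. The quantile $\ta$ and the superquantile $\vta$
are determined by
\[
F(\ta)=\alpha,\qquad \vta=\frac{\dE[X\rI_{\{X>\ta\}}]}{1-\alpha}.
\]
Bercu, Costa and Gadat \cite{BCG} studied two recursive estimators of $\vta$.
Their main result is a quadratic strong law (QSL) together with a law of the
iterated logarithm (LIL). They also obtained consistency and joint asymptotic
normality. We give a simpler proof of these results, by comparing both
estimators with the average that one would compute if $\ta$ were known.

Section \ref{S-O} recalls the algorithms and the earlier proofs, and Section
\ref{S-MR} states the theorems. The comparison is set up in Section \ref{S-CA}.
Section \ref{S-AS} contains the proofs of the almost sure results, and Section
\ref{S-AN} that of the asymptotic normality.

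%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Overview of earlier work}
\label{S-O}

Let $X_2,X_3,\dots$ be independent copies of $X$, independent of the square
integrable initial values $(\theta_1,\vh_1,\vt_1)$. Write $\cF_n$ for the
$\sigma$-field generated by these initial values and $X_2,\dots,X_n$. The
Robbins--Monro estimator \cite{RM} of the quantile is
\begin{equation}
\label{RM}
\theta_{n+1}=\theta_n-a_ng_{n+1},\qquad
g_{n+1}=\rI_{\{X_{n+1}\le\theta_n\}}-\alpha .
\end{equation}
It drives the standard and the convexified estimators of the superquantile,
\begin{align}
\vh_{n+1}&=(1-b_n)\vh_n+b_n\frac{X_{n+1}}{1-\alpha}\rI_{\{X_{n+1}>\theta_n\}},
\label{STD}\\
\vt_{n+1}&=(1-b_n)\vt_n+b_n\,\ell(\theta_n,X_{n+1}),
\label{CVX}
\end{align}
where $\ell(\theta,x)=\theta+(x-\theta)^+/(1-\alpha)$ is the loss of
Rockafellar and Uryasev \cite{RU}. The steps are deterministic and positive, with
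\begin{equation}
\label{STEPS}
\sum_n a_n=\sum_n b_n=\infty,\qquad \sum_n(a_n^2+b_n^2)<\infty .
\end{equation}

Bardou, Frikha and Pag\`es \cite{BFP} introduced \eqref{CVX} as a substitute for
the Monte Carlo average of the variables $\ell(\ta,X_k)$. They proved its
consistency and the asymptotic normality of an averaged version. Costa and Gadat
\cite{CG} gave non-asymptotic bounds for a variant of \eqref{STD}. For a nested
version of \eqref{CVX} with $b_n=1/n$, Cr\'epey, Frikha, Louzi and Pag\`es
\cite{CFLP} derived asymptotic normality from the martingale central limit
theorem, assuming a moment of order $>2$.

The only proof of the QSL and the LIL that we know of is that of \cite{BCG}. It
uses the QSL and the LIL of the quantile algorithm \cite{Pelletier}, the QSL and
the LIL for martingales \cite{Bercu,Stout}, asymptotics of $\prod_k(1-b_k)$ in
terms of the gamma and zeta functions, and a tuned linear combination of $\vh_n$
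and $\theta_n$. Fast and slow steps are handled separately. The asymptotic
normality is deduced there from the general two-time-scale theorem of Mokkadem
and Pelletier \cite{MP}. We need none of these ingredients.

Several of our devices are borrowed. Comparing a stochastic algorithm with a
linear recursion is classical, see Kersting \cite{Kersting} and \cite{MP}, and
splittings like \eqref{IDR} appear in \cite{BFP,CFLP}. Identity \eqref{IDD} is
an exact form of the summation by parts that removes the fast variable in
\cite{PJ,MP}, and it replaces the tuned combination of \cite{BCG}. Lemma
\ref{L-CHUNG} is a version of Chung's lemma \cite{Chung}. Summing a squared
recursion is familiar from least squares theory \cite{LW,Bercu}, and counting
the large summands in a block goes back to Erd\H{o}s \cite{Erdos}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}
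\label{S-MR}

From now on, $\vartheta_n$ denotes either $\vh_n$ or $\vt_n$. The rates of
convergence are obtained under two hypotheses.
\begin{itemize}
\item[$(\mathcal H_1)$] The density $f$ is Lipschitz in some neighborhood of
$\ta$, and $f(\ta)>0$.
\item[$(\mathcal H_2)$] The steps are $a_n=a_1n^{-a}$ and $b_n=b_1n^{-b}$, where
$1/2<a<b\le1$, $a_1>0$ and $\kappa:=2b_1-\rI_{\{b=1\}}>0$.
\end{itemize}
Consistency requires neither of them.

\begin{thm}
\label{T-AS}
If $\dE[X^2]<\infty$ and \eqref{STEPS} holds, then $\theta_n\to\ta$ and
$\vartheta_n\to\vta$ almost surely.
\end{thm}

To treat $b=1$ and $b<1$ together, put
\[
T_n=\sum_{k=1}^n\frac1{k^b},\qquad
\tau^2=\frac{\Var\bigl((X-\ta)^+\bigr)}{(1-\alpha)^2},\qquad
\Gamma=\frac{b_1^2\tau^2}{\kappa}.
\]
We shall also refer to the tail condition
\begin{equation}
\label{TAIL}
\dE\left[\frac{(X^+)^{2/b}}{\bigl(\log(2+X^+)\bigr)^{1/b}}\right]<\infty .
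\end{equation}
It holds whenever $X$ has a moment of order $2/b$. In particular, it is
automatic in the next theorem when $b=1$.

\begin{thm}
\label{T-MAIN}
Under $(\mathcal H_1)$ and $(\mathcal H_2)$, if $\dE[X^2]<\infty$, then
\begin{equation}
\label{QSL}
\lim_{n\to\infty}\frac1{T_n}\sum_{k=1}^n(\vartheta_k-\vta)^2=\Gamma\as
\end{equation}
If moreover $\dE[|X|^p]<\infty$ for some $p>2$, then almost surely
\begin{align}
\liminf_{n\to\infty}\Bigl(\frac{n^b}{2\log T_n}\Bigr)^{1/2}(\vartheta_n-\vta)
&=-\sqrt\Gamma, \label{LILINF}\\
\limsup_{n\to\infty}\Bigl(\frac{n^b}{2\log T_n}\Bigr)^{1/2}(\vartheta_n-\vta)
&=\begin{cases}\sqrt\Gamma&\text{if \eqref{TAIL} holds,}\\
+\infty&\text{otherwise.}\end{cases} \label{LILSUP}
\end{align}
\end{thm}

\begin{rem}
The assumptions on $f$ in Theorems 3.2--3.4 of \cite{BCG} imply
$(\mathcal H_1)$. For $b=1$, we have $T_n\sim\log n$ and
$\Gamma=b_1^2\tau^2/(2b_1-1)$, which gives their Theorem 3.2. For $b<1$, we have
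$T_n\sim n^{1-b}/(1-b)$, $\log T_n\sim(1-b)\log n$ and $\Gamma=b_1\tau^2/2$.
This gives each assertion of their Theorem 3.3 in every case where it is true.
\end{rem}

\begin{rem}
Theorem 3.3 of \cite{BCG} asserts that the upper limit is $\sqrt\Gamma$ under
any moment of order $p>2$. By \eqref{LILSUP}, this is incorrect. Student's law
with three degrees of freedom, with $a=0.55$ and $b=0.6$, meets all the
assumptions made there and violates \eqref{TAIL}. The gap is in the proof of
their Lemma 5.4, which uses the convergence of a series comparable to
$\sum n^{-bp/2}$ and so requires $p>2/b$. Condition \eqref{TAIL} is the
one-sided form of Lai's condition for delayed sums \cite{Lai}.
\end{rem}

The last result is Theorem 3.4 of \cite{BCG}, with a finite variance in place of
a moment of order $>2/a$.

\begin{thm}
\label{T-AN}
Under $(\mathcal H_1)$ and $(\mathcal H_2)$, if $\dE[X^2]<\infty$, then
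\[
\begin{pmatrix}n^{a/2}(\theta_n-\ta)\\ n^{b/2}(\vartheta_n-\vta)\end{pmatrix}
\xrightarrow{\ \mathcal L\ }
\mathcal N\left(0,\begin{pmatrix}\dfrac{a_1\alpha(1-\alpha)}{2f(\ta)}&0\\
0&\Gamma\end{pmatrix}\right).
\]
\end{thm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Our comparison approach}
\label{S-CA}

Set $e_n=\theta_n-\ta$ and $L(\theta)=\dE[\ell(\theta,X)]$. Then $L(\ta)=\vta$
and $L'=(F-\alpha)/(1-\alpha)$. The variable $\xi=\ell(\ta,X)-\vta$ is centered,
has variance $\tau^2>0$, and is bounded below by $\ta-\vta$. Its independent
copies $\xi_n=\ell(\ta,X_n)-\vta$ define our reference sequence
\begin{equation}
\label{DEFU}
U_1=0,\qquad U_{n+1}=(1-b_n)U_n+b_n\xi_{n+1}.
\end{equation}
Equivalently, $U_n=\sum_{k<n}B_{n,k}\,\xi_{k+1}$ with
$B_{n,k}=b_k\prod_{k<j<n}(1-b_j)$.

Two identities tie the estimators to $U_n$. First, $R_n=\vt_n-\vta-U_n$ satisfies
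\begin{equation}
\label{IDR}
R_{n+1}=(1-b_n)R_n+b_n\eta_{n+1}+b_n\bigl(L(\theta_n)-\vta\bigr),
\end{equation}
where $\eta_{n+1}=\ell(\theta_n,X_{n+1})-\ell(\ta,X_{n+1})-L(\theta_n)+\vta$ is
a martingale difference. Since $\ell$ is Lipschitz in $\theta$, we have
$|\eta_{n+1}|\le2|e_n|/(1-\alpha)$, however heavy the tails of $X$ may be.

Second, the difference between the two estimators telescopes. The input of
\eqref{CVX} minus that of \eqref{STD} is $\theta_ng_{n+1}/(1-\alpha)$, and
squaring \eqref{RM} gives
\[
2\theta_ng_{n+1}=\frac{q_n-q_{n+1}}{a_n}+a_ng_{n+1}^2,
\qquad q_n=\theta_n^2-\ta^2 .
\]
For $n\ge2$, put $D_n=2(1-\alpha)(\vt_n-\vh_n)+\delta_{n-1}q_n$, where
$\delta_n=b_n/a_n$. In $D_{n+1}$ the two terms containing $q_{n+1}$ cancel,
leaving
\begin{equation}
\label{IDD}
D_{n+1}=(1-b_n)D_n+(\delta_n-\delta_{n-1}+b_n\delta_{n-1})q_n+a_nb_ng_{n+1}^2 .
\end{equation}

All these recursions have the same shape, and one deterministic lemma handles them.

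\begin{lem}
\label{L-CHUNG}
Let $x_{n+1}=(1-\gamma_n)x_n+u_n$ for all large $n$, and let $y,s\in\dR$.
\begin{itemize}
\item[(i)] If $0<\gamma_n\le1$ for large $n$, $\sum\gamma_n=\infty$ and
$u_n/\gamma_n\to y$, then $x_n\to y$.
\item[(ii)] If $n^c\gamma_n\to\gamma$ with $0<c\le1$, $n^{c+s}u_n\to y$ and
$\gamma':=\gamma-s\rI_{\{c=1\}}>0$, then $n^sx_n\to y/\gamma'$.
\end{itemize}
\end{lem}

\begin{proof}
(i) For $\varepsilon>0$ and large $n$,
$(|x_{n+1}-y|-\varepsilon)^+\le(1-\gamma_n)(|x_n-y|-\varepsilon)^+$. As
$\sum\gamma_n=\infty$, this quantity tends to $0$.
(ii) Apply (i) to $n^sx_n$, noting that
$(1+1/n)^s(1-\gamma_n)=1-(\gamma'+o(1))n^{-c}$.
\end{proof}

Besides the Borel--Cantelli lemmas, the strong law of large numbers and the
convergence of nonnegative supermartingales, we use four textbook facts.
\begin{itemize}
\item[(F1)] A square integrable martingale $(M_n)$ converges a.s.\ on
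$\{\langle M\rangle_\infty<\infty\}$, and $M_n=o(\langle M\rangle_n)$ a.s.\ on
the complement \cite[Section 1.3]{Duflo}.
\item[(F2)] If $M$ is a finite sum of martingale differences bounded by
constants $m_k$, then $\dP(|M|\ge x)\le2\exp\bigl(-x^2/(2\sum m_k^2)\bigr)$ for
$x>0$ \cite{Azuma}.
\item[(F3)] Let $(Z_n)$ be independent and centered, with
$s_n^2=\sum_{k\le n}\dE[Z_k^2]\to\infty$ and $|Z_n|\le m_n$ for constants
$m_n=o\bigl(s_n(\log\log s_n^2)^{-1/2}\bigr)$. Then, for both signs,
$\limsup\pm(2s_n^2\log\log s_n^2)^{-1/2}\sum_{k\le n}Z_k=1$ a.s.\
\cite{Kolmogorov}.
\item[(F4)] Let $Z_{n,k}$, $k<n$, be square integrable $\cF_{k+1}$-measurable
vectors with $\dE[Z_{n,k}|\cF_k]=0$. Suppose that, in probability,
$\sum_k\dE[Z_{n,k}Z_{n,k}^{\top}|\cF_k]$ tends to a constant matrix $\Sigma$ and
$\sum_k\dE[\|Z_{n,k}\|^2\rI_{\{\|Z_{n,k}\|>\varepsilon\}}|\cF_k]\to0$ for all
$\varepsilon>0$. Then $\sum_kZ_{n,k}$ converges in law to $\mathcal N(0,\Sigma)$.
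This is \cite[Corollary 3.1]{HH} with the Cram\'er--Wold device.
\end{itemize}
Fact (F2) yields a stochastic companion to Lemma \ref{L-CHUNG}.

\begin{lem}
\label{L-NOISE}
Let $x_{n+1}=(1-\gamma n^{-c})x_n+n^{-c}z_{n+1}$, where $\gamma>0$, $0<c\le1$
and $(z_n)$ is a martingale difference sequence. Suppose that $|z_{n+1}|\le K_n$,
where $K_n$ is $\cF_n$-measurable and $K_n=O(n^{-t})$ a.s. Then $x_n=o(n^{-s})$
a.s.\ for every $s<t+c/2$ such that $s\rI_{\{c=1\}}<\gamma$.
\end{lem}

\begin{proof}
Lowering $t$ while keeping $s<t+c/2$, we may assume that $K_n\le n^{-t}$
eventually, and that $t+1/2<\gamma$ if $c=1$. Replace $x_1$ by $0$ and $z_{n+1}$
by $z_{n+1}\rI_{\{K_n\le n^{-t}\}}$. Finitely many inputs are affected, so $x_n$
changes by $o(n^{-s})$, by Lemma \ref{L-CHUNG}. Now $x_n$ is a sum of martingale
differences with deterministic bounds, whose squares add up to $v_n$, where
\[
v_1=0,\qquad v_{n+1}=(1-\gamma n^{-c})^2v_n+n^{-2c-2t}.
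\]
Lemma \ref{L-CHUNG} gives $v_n=O(n^{-c-2t})$. Since $2s<c+2t$, (F2) shows that
$\dP(|x_n|\ge\varepsilon n^{-s})$ is summable for every $\varepsilon>0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the almost sure results}
\label{S-AS}

Unless stated otherwise, limits and the symbols $o$ and $O$ are understood
almost surely.

\subsection{Consistency}

\begin{proof}[Proof of Theorem \ref{T-AS}]
We include the usual argument \cite{RS,BFP}. Since $|g_n|\le1$ and
$e_k(F(\theta_k)-\alpha)\ge0$, the sequence
\[
e_n^2+2\sum_{k<n}a_ke_k\bigl(F(\theta_k)-\alpha\bigr)+\sum_{k\ge n}a_k^2
\]
is a nonnegative supermartingale. Hence the middle series converges, and so does
$e_n^2$. As $F$ is strictly increasing and $\sum a_n=\infty$, this forces
$e_n\to0$.

Write \eqref{STD} or \eqref{CVX} as
$\vartheta_{n+1}=(1-b_n)\vartheta_n+b_nW_{n+1}$. Because $\theta_n\to\ta$, the
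conditional mean $m_n=\dE[W_{n+1}|\cF_n]$ tends to $\vta$ and the conditional
variance stays bounded. By (F1), $t_n=\sum_{k\ge n}b_k(W_{k+1}-m_k)$ is well
defined and tends to $0$. Lemma \ref{L-CHUNG}(i) then applies to
\[
\vartheta_{n+1}+t_{n+1}=(1-b_n)(\vartheta_n+t_n)+b_n(m_n+t_n).\qedhere
\]
\end{proof}

\subsection{The comparison lemma}

For the rest of the paper, we assume $(\mathcal H_1)$, $(\mathcal H_2)$ and
$\dE[X^2]<\infty$. Let $\lambda=f(\ta)$, and define the linearized quantile
error by $V_1=0$ and
\begin{equation}
\label{DEFV}
V_{n+1}=(1-\lambda a_n)V_n+a_nd_{n+1},\qquad
d_{n+1}=F(\theta_n)-\rI_{\{X_{n+1}\le\theta_n\}} .
\end{equation}

\begin{lem}
\label{L-COMP}
We have $\theta_n-\ta=V_n+o(n^{-a/2})$ and $\vartheta_n-\vta=U_n+o(n^{-b/2})$.
\end{lem}

\begin{proof}
As $1/2<a<b\le1$, we can fix $r$ with $\max(b/4,\,a-b/2)<r<a/2$.

\emph{The quantile.} Lemma \ref{L-NOISE} with $t=0$ gives $V_n=o(n^{-r})$. By
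$(\mathcal H_1)$, we can write $F(\theta_n)-\alpha=\lambda_ne_n$ with
$\lambda_n=\lambda+O(|e_n|)\to\lambda$. Then
$e_{n+1}=(1-\lambda_na_n)e_n+a_nd_{n+1}$, so that
\[
e_{n+1}-V_{n+1}=(1-\lambda_na_n)(e_n-V_n)+a_n(\lambda-\lambda_n)V_n .
\]
Lemma \ref{L-CHUNG} gives $e_n-V_n=o(n^{-r})$, whence $e_n=o(n^{-r})$. Thus
$(\lambda-\lambda_n)V_n=o(n^{-2r})$, and a second application gives
$e_n-V_n=o(n^{-2r})=o(n^{-a/2})$.

\emph{The convexified estimator.} By linearity, the two inputs of \eqref{IDR}
can be treated separately. The input $\eta_{n+1}$ contributes $o(n^{-b/2})$, by
Lemma \ref{L-NOISE} with $t=r$. So does the input
$L(\theta_n)-\vta=O(e_n^2)=o(n^{-b/2})$, by Lemma \ref{L-CHUNG}. In both lemmas
we take $c=b$, $\gamma=b_1$ and $s=b/2$, which is allowed since $\kappa>0$.
Hence $R_n=o(n^{-b/2})$.

\emph{The standard estimator.} We have
$\delta_n-\delta_{n-1}=O(\delta_n/n)=O(b_n\delta_n)$ and $q_n=O(|e_n|)$. The
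last two terms of \eqref{IDD} therefore add up to
\[
b_n\,O\bigl(n^{a-b-r}+n^{-a}\bigr)=b_n\,o(n^{-b/2}).
\]
Lemma \ref{L-CHUNG} gives $D_n=o(n^{-b/2})$. As $\delta_{n-1}q_n=o(n^{-b/2})$
too, we conclude that $\vt_n-\vh_n=o(n^{-b/2})$.
\end{proof}

In particular, $\sum_{k\le n}(\vartheta_k-\vta-U_k)^2=o(T_n)$. By the triangle
inequality in $\dR^n$ for the QSL, and directly for the LIL, it suffices to
prove Theorem \ref{T-MAIN} with $U_n$ in place of $\vartheta_n-\vta$.

\subsection{The quadratic strong law}

\begin{proof}[Proof of \eqref{QSL}]
Put $S_n=\sum_{k\le n}U_k^2$. We show that $S_n/T_n$ itself obeys a recursion
covered by Lemma \ref{L-CHUNG}. Squaring \eqref{DEFU}, we get
\[
(n+1)^bU_{n+1}^2-n^bU_n^2
=-(\kappa+o(1))U_n^2+w_nU_n\xi_{n+1}+(b_1^2+o(1))n^{-b}\xi_{n+1}^2,
\]
where $w_n=2(n+1)^bb_n(1-b_n)$ is bounded. The martingale
$\sum_{k\le n}w_kU_k\xi_{k+1}$ has bracket $O(S_n)$, so it is $o(S_n)+O(1)$ by
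(F1). The strong law of large numbers and summation by parts give
$\sum_{k\le n}k^{-b}\xi_{k+1}^2\sim\tau^2T_n$. Summing the display, and using
$T_n\to\infty$ and $U_{n+1}^2=S_{n+1}-S_n$, we obtain
\[
(n+1)^b(S_{n+1}-S_n)=-(\kappa+o(1))S_n+(b_1^2\tau^2+o(1))T_n .
\]
Since $T_n/T_{n+1}=1-o(n^{-b})$, this reads
\[
\frac{S_{n+1}}{T_{n+1}}
=\Bigl(1-\frac{\kappa+o(1)}{n^b}\Bigr)\frac{S_n}{T_n}
+\frac{b_1^2\tau^2+o(1)}{n^b}.
\]
Lemma \ref{L-CHUNG}(i) yields $S_n/T_n\to b_1^2\tau^2/\kappa=\Gamma$.
\end{proof}

\subsection{The law of the iterated logarithm}
\label{SS-LIL}

Assume that $\dE[|X|^p]<\infty$ with $p>2$, and put
$h_n=(2\Gamma n^{-b}\log T_n)^{1/2}$. We have to find the lower and upper limits
of $U_n/h_n$.

Fix $\rho$ with $b/p<\rho<b/2$. Call an index $k$ \emph{bad} if
$\xi_{k+1}>k^\rho$. This has probability $O(k^{-\rho p})$. If $k$ is not bad,
let $\xi'_{k+1}=\xi_{k+1}$. If it is bad, let $\xi'_{k+1}$ be a fresh
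independent draw from the law of $\xi$ given $\xi\le k^\rho$, enlarging the
probability space if necessary. In either case $\xi'_{k+1}$ has this conditional
law. Hence the $\xi'_{k+1}$ are independent, and the whole sequence is
independent of the set of bad indices. Moreover, $|\xi'_{k+1}|\le Ck^\rho$ for a
constant $C$, $\Var\xi'_{k+1}\to\tau^2$, and
\[
\mu_k:=\dE[\xi'_{k+1}]
=-\frac{\dE[\xi\rI_{\{\xi>k^\rho\}}]}{\dP(\xi\le k^\rho)}
=O(k^{\rho-\rho p})=o(k^{-b/2}).
\]
Choose $n_0$ with $b_{n_0}<1$. Let $U'_n$ and $J_n$ start from $0$ at time $n_0$
and follow the recursion \eqref{DEFU}, with the respective inputs
$\xi'_{n+1}-\mu_n$ and $\zeta_{n+1}=\xi_{n+1}-\xi'_{n+1}\ge0$. By Lemma
\ref{L-CHUNG},
\begin{equation}
\label{SPLIT}
U_n=U'_n+J_n+o(n^{-b/2}),\qquad J_n\ge0 .
\end{equation}
The same lemma gives $n^b\Var U'_n\to\Gamma$, because
\[
\Var U'_{n+1}=(1-b_n)^2\Var U'_n+b_n^2(\tau^2+o(1)).
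\]
With $P_n=\prod_{k=n_0}^n(1-b_k)^{-1}$, the variables
\[
P_nU'_{n+1}=\sum_{k=n_0}^nb_kP_k(\xi'_{k+1}-\mu_k)
\]
are partial sums of independent centered terms, with variance
$s_n^2\sim\Gamma n^{-b}P_n^2$. As $\sum b_k^2<\infty$, we have
$\log s_n^2=2b_1T_n-b\log n+O(1)\sim\kappa T_n$. Thus $s_n\to\infty$ and
$\log\log s_n^2\sim\log T_n=O(\log n)$. The $n$th term has a deterministic bound
of order $s_nn^{\rho-b/2}$, so (F3) applies and gives
\begin{equation}
\label{LILTRUNC}
\limsup_{n\to\infty}U'_n/h_n=1,\qquad\liminf_{n\to\infty}U'_n/h_n=-1 .
\end{equation}

\begin{proof}[Proof of \eqref{LILINF} and \eqref{LILSUP} when $p>2/b$]
This case includes $b=1$, and \eqref{TAIL} holds. We may take $\rho>1/p$. Then
only finitely many indices are bad, so $J_n=o(n^{-b/2})$ by Lemma \ref{L-CHUNG}.
The result follows from \eqref{SPLIT} and \eqref{LILTRUNC}.
\end{proof}

\subsection{The heavy tail case}

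What remains is the range $b<1$, $2<p\le2/b$, which the argument of \cite{BCG}
does not cover. We keep the notation of Section \ref{SS-LIL}.

\begin{proof}[End of the proof of Theorem \ref{T-MAIN}]
Fix $c$ with $b<c<\min(1,\rho p)$, and let $N_n$ be the number of bad indices in
$I_n=[n-n^c,n)$. By independence, for every integer $m\ge1$,
\[
\dP(N_n\ge m)\le(\dE[N_n])^m=O\bigl(n^{-m(\rho p-c)}\bigr).
\]
Taking $m=1$ shows that $\dP(N_n>0)\to0$, and taking $m$ large shows that
$N_n=O(1)$. We have $J_n=\sum_{n_0\le k<n}B_{n,k}\zeta_{k+1}$, where
$B_{n,k}\le b_k$, and $B_{n,k}\le\exp(1-b_1n^{c-b})$ if $k<n-n^c$. Also
$\zeta_{k+1}\le\xi_{k+1}+\vta-\ta$, so that $\sum_{k<n}\zeta_{k+1}=O(n)$. Since
$\zeta_{k+1}$ vanishes unless $k$ is bad,
\begin{equation}
\label{JUMPS}
0\le J_n\le N_n\max_{k\in I_n}b_k\zeta_{k+1}+o(h_n).
\end{equation}

\emph{The lower limit.} It is at least $-1$, by \eqref{SPLIT} and
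\eqref{LILTRUNC}. For $j\ge1$, let $n_j$ be the first $n>n_{j-1}$ with
$U'_n/h_n<-1+1/j$. These times are independent of the bad indices, so
$\dP(N_{n_j}>0)\le\sup_{n\ge j}\dP(N_n>0)\to0$. By Fatou's lemma, almost surely
$N_{n_j}=0$ for infinitely many $j$. Along those times $J_n=o(h_n)$ by
\eqref{JUMPS}. Hence $\liminf U_n/h_n=-1$.

\emph{The upper limit.} The ratio $h_n/b_n$ is of exact order
$(n^b\log n)^{1/2}$. The number of $n$ with $h_n/b_n<x$ is therefore of exact
order $x^{2/b}(\log x)^{-1/b}$ as $x\to\infty$. It follows that the series
\[
\sum_{n\ge2}\dP(b_n\xi_{n+1}>\varepsilon h_n)
=\dE\bigl[\#\{n\ge2:\ h_n/b_n<\xi/\varepsilon\}\bigr]
\]
converges for all $\varepsilon>0$ if \eqref{TAIL} holds, and diverges for all
$\varepsilon>0$ otherwise. We apply the two Borel--Cantelli lemmas. In the first
case, $b_n\zeta_{n+1}=o(h_n)$. As $h_k\sim h_n$ uniformly for $k\in I_n$,
\eqref{JUMPS} gives $J_n=o(h_n)$, and $\limsup U_n/h_n=1$. In the second case,
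$\limsup b_n\xi_{n+1}/h_n=+\infty$. As $U_n/h_n$ is bounded below, \eqref{DEFU}
gives $\limsup U_n/h_n=+\infty$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the asymptotic normality}
\label{S-AN}

\begin{proof}[Proof of Theorem \ref{T-AN}]
By Lemma \ref{L-COMP}, it is enough to consider the vector
$(n^{a/2}V_n,n^{b/2}U_n)^\top=\sum_{k<n}Z_{n,k}$, where
\[
Z_{n,k}=\bigl(n^{a/2}A_{n,k}\,d_{k+1},\ n^{b/2}B_{n,k}\,\xi_{k+1}\bigr)^\top,
\qquad A_{n,k}=a_k\prod_{k<j<n}(1-\lambda a_j).
\]
We check the two conditions of (F4). Write $n^ax_n$ and $n^by_n$ for the
diagonal entries of $\sum_k\dE[Z_{n,k}Z_{n,k}^\top|\cF_k]$, and $n^{(a+b)/2}z_n$
for the off-diagonal one. Since $|d_{n+1}|\le1$,
\begin{align*}
x_{n+1}&=(1-\lambda a_n)^2x_n+a_n^2F(\theta_n)(1-F(\theta_n)),\\
y_{n+1}&=(1-b_n)^2y_n+b_n^2\tau^2,\\
z_{n+1}&=(1-\lambda a_n)(1-b_n)z_n+O(a_nb_n).
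\end{align*}
Apply Lemma \ref{L-CHUNG}(ii) with $(c,s)$ equal to $(a,a)$, $(b,b)$ and
$(a,(a+b)/2)$ in turn. As $a<b$, we find
\[
n^ax_n\to\frac{a_1\alpha(1-\alpha)}{2\lambda},\qquad n^by_n\to\Gamma,\qquad
n^{(a+b)/2}z_n\to0 .
\]

For $m\in\{2,4\}$, the sum $v_n=\sum_kB_{n,k}^m$ satisfies
$v_{n+1}=(1-b_n)^mv_n+b_n^m$. By Lemma \ref{L-CHUNG}(ii) with $s=mb/2$ and
$\gamma'=m\kappa/2$, the sequence $n^{mb/2}v_n$ is bounded for $m=2$ and tends
to $0$ for $m=4$. The same holds for $n^{ma/2}\sum_kA_{n,k}^m$. Hence the
deterministic weights $w_{n,k}=(n^aA_{n,k}^2+n^bB_{n,k}^2)^{1/2}$ satisfy
$\sum_kw_{n,k}^2=O(1)$ and $w_n^*:=\max_kw_{n,k}\to0$. Since
$\|Z_{n,k}\|\le w_{n,k}(1+|\xi_{k+1}|)$, the second sum in (F4) is at most
\[
\dE\bigl[(1+|\xi|)^2\,\rI_{\{1+|\xi|>\varepsilon/w_n^*\}}\bigr]\sum_{k<n}w_{n,k}^2,
\]
which tends to $0$. The theorem follows from (F4).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
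\begin{thebibliography}{99}

\bibitem{Azuma}
K.~Azuma. Weighted sums of certain dependent random variables.
{\em T\^ohoku Math. J.}, 19:357--367, 1967.

\bibitem{BFP}
O.~Bardou, N.~Frikha, and G.~Pag\`es. Computing VaR and CVaR using stochastic
approximation and adaptive unconstrained importance sampling.
{\em Monte Carlo Methods Appl.}, 15:173--210, 2009.

\bibitem{Bercu}
B.~Bercu. On the convergence of moments in the almost sure central limit theorem
for martingales with statistical applications.
{\em Stochastic Process. Appl.}, 111:157--173, 2004.

\bibitem{BCG}
B.~Bercu, M.~Costa, and S.~Gadat. Stochastic approximation algorithms for
superquantiles estimation. arXiv:2007.14659, 2020. Published in
{\em Electron. J. Probab.}, 26, no.~84, 2021. Our references to its statements
and proofs concern the arXiv text.

\bibitem{Chung}
K.~L. Chung. On a stochastic approximation method.
{\em Ann. Math. Statist.}, 25:463--483, 1954.

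\bibitem{CG}
M.~Costa and S.~Gadat. Non asymptotic controls on a recursive superquantile
approximation. arXiv:2009.13174, 2020.

\bibitem{CFLP}
S.~Cr\'epey, N.~Frikha, A.~Louzi, and G.~Pag\`es. Asymptotic error analysis of
multilevel stochastic approximations for the value-at-risk and expected
shortfall. {\em Electron. J. Probab.}, 29, 2024. arXiv:2311.15333.

\bibitem{Duflo}
M.~Duflo. {\em Random iterative models}. Springer, Berlin, 1997.

\bibitem{Erdos}
P.~Erd\H{o}s. On a theorem of Hsu and Robbins.
{\em Ann. Math. Statist.}, 20:286--291, 1949.

\bibitem{HH}
P.~Hall and C.~C. Heyde. {\em Martingale limit theory and its application}.
Academic Press, New York, 1980.

\bibitem{Kersting}
G.~Kersting. Almost sure approximation of the Robbins--Monro process by sums of
independent random variables. {\em Ann. Probab.}, 5:954--965, 1977.

\bibitem{Kolmogorov}
A.~Kolmogoroff. \"Uber das Gesetz des iterierten Logarithmus.
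{\em Math. Ann.}, 101:126--135, 1929.

\bibitem{Lai}
T.~L. Lai. Limit theorems for delayed sums.
{\em Ann. Probab.}, 2:432--440, 1974.

\bibitem{LW}
T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models
with applications to identification and control of dynamic systems.
{\em Ann. Statist.}, 10:154--166, 1982.

\bibitem{MP}
A.~Mokkadem and M.~Pelletier. Convergence rate and averaging of nonlinear
two-time-scale stochastic approximation algorithms.
{\em Ann. Appl. Probab.}, 16:1671--1702, 2006.

\bibitem{Pelletier}
M.~Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms.
{\em Stochastic Process. Appl.}, 78:217--244, 1998.

\bibitem{PJ}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by
averaging. {\em SIAM J. Control Optim.}, 30:838--855, 1992.

\bibitem{RM}
H.~Robbins and S.~Monro. A stochastic approximation method.
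{\em Ann. Math. Statist.}, 22:400--407, 1951.

\bibitem{RS}
H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost
supermartingales and some applications. In {\em Optimizing methods in
statistics}, pages 233--257. Academic Press, 1971.

\bibitem{RU}
R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk.
{\em J. Risk}, 2(3):21--41, 2000.

\bibitem{Stout}
W.~F. Stout. A martingale analogue of Kolmogorov's law of the iterated
logarithm. {\em Z. Wahrsch. Verw. Gebiete}, 15:279--290, 1970.

\end{thebibliography}

\end{document}
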